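# Minimax Regret in Partially-Informed Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-informed auction, a buyer sees a price and a masked description of each item, and learns the item itself only by buying it. For a known item distribution and an unknown SimHash mask from $[0,1]^d$ to $\{0,1\}^\ell$, Guo, Jordan and Vitercik (2022) obtained regret $\tilde O(\sqrt{Td\ell})$ under adversarial prices. We determine the minimax regret, up to logarithmic factors, for every horizon $T$ and all $\ell<d$. With $n=2^\ell$ and $D=d\ell$, it is
$$\min\{T,\ \sqrt{nT},\ \sqrt{DT},\ n+\sqrt D\,(nT)^{1/4},\ nD\}.$$
In particular, the dependence on the horizon is eventually polylogarithmic. For long horizons and $d\ge\max\{2\ell,12\}$, we identify the exact order, $\Theta(2^\ell d\ell\log^2T)$. When the item density is log-concave, we attain regret polylogarithmic in $T$ in polynomial time.

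## 1 Introduction

A buyer in an online market often has to accept or reject a price without knowing exactly what is for sale. An advertising platform, for instance, may protect its users by showing advertisers only a short hash of each user's features (Epasto et al., 2021). The advertiser must learn what each hash value is worth, and can inspect an item only by paying for it.

Guo, Jordan and Vitercik (2022) introduced a model of this problem. Their main theorem concerns a buyer who knows the item distribution and faces an unknown SimHash mask, which records the side of each of $\ell$ hyperplanes on which an item lies. They bound the regret by $\tilde O(\sqrt{Td\ell})$. A $\sqrt T$ rate is also available to a buyer who knows nothing about the distribution. We therefore ask: **how much regret can a buyer avoid by knowing the item distribution?**

### 1.1 Our results

Write $n=2^\ell$, $D=d\ell$ and
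$$\Psi(n,D,T)=\min\{T,\ \sqrt{nT},\ \sqrt{DT},\ n+\sqrt D\,(nT)^{1/4},\ nD\}.$$

1. The minimax regret for SimHash masks is $\Psi$, up to logarithmic factors. The two square-root bounds are thus essentially optimal until $T=\max\{n^2/D,D^2/n\}$. Beyond this point the regret stays at $n$ for a while if $n>D$, then grows like $T^{1/4}$, and levels off at $T=n^3D^2$.
2. Regret $O(nD\log^2T)$ is attainable for every distribution. This is optimal up to an absolute constant when $d\ge\max\{2\ell,12\}$ and $T\ge(8nD)^{12}$.
3. For a log-concave item density and any bounded valuation, a polynomial-time algorithm has regret $O(nD\ell\log^3T)$.

| Item distribution | Mask | Earlier bound | This paper |
|---|---|---|---|
| Known | SimHash | $\tilde O(\sqrt{DT})$ (Guo et al.) | $\tilde\Theta(\Psi)$ (Theorem 5.5) |
| Known, regime of item 2 | SimHash | same | $\Theta(nD\log^2T)$ (Theorem 5.6) |
| Known, log-concave | SimHash | same | $O(nD\ell\log^3T)$, efficiently (Theorem 3.5) |
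| Unknown | Any, $n$ labels | $O(\sqrt{nT\log T})$ (via Weed et al.) | $O(\sqrt{nT})$ (Theorem 4.1) |

*Table 1. Expected regret under adversarial prices.*

The general algorithm behind items 1 and 2 does not run in polynomial time. The lower bounds use finitely supported distributions, so they do not show that item 3 is optimal for log-concave densities.

### 1.2 Related work

**Buying with unknown values.** The closest work is Guo et al. (2022). For unknown distributions, they obtain $\tilde O(\sqrt{nT})$ with stochastic prices and $\tilde O(n^{1/3}T^{2/3})$ with adversarial prices. Running the UCBID algorithm of Weed et al. (2016) separately on each label already gives $O(\sqrt{nT\log T})$ in both cases. Feng et al. (2018) and Achddou et al. (2021) study related bidding problems. We know of no earlier $o(\sqrt T)$ bound for the SimHash problem.

**One-sided feedback.** Seeing an item only after accepting it is the feedback model of apple tasting (Helmbold et al., 2000; Raman et al., 2024). Our random exploration and our first lower-bound construction adapt ideas from that literature. Our buyer also sees every label for free, and this produces the fourth-root regime.

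**Estimation under truncation.** Purchases with a given label are samples from a distribution truncated to an unknown set. Kontonis et al. (2019) use VC bounds to learn such distributions offline. We use square-root likelihood weights, as in Zhang (2006), and base decisions on an online density estimate, as in Foster et al. (2021). Estimating a sharp linear boundary by linear programming appears in Smith (1994).

## 2 Preliminaries

### 2.1 Setup

Items are drawn independently from a distribution $P$ on $\mathcal X$. The buyer has a valuation $v:\mathcal X\to[0,1]$; for values and prices in $[0,H]$, multiply every bound by $H$. A fixed, unknown mask $h$ maps items to $n$ labels. Round $t$ proceeds as follows.

1. The seller assigns a price in $[0,1]$ to each label. These prices may depend on $h$ and on all earlier rounds.
2. An item $x_t\sim P$ is drawn. The buyer sees its label $y_t=h(x_t)$ and that label's price $p_t$.
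3. The buyer chooses $b_t\in\{0,1\}$ and earns $b_t(v(x_t)-p_t)$. If $b_t=1$, the buyer sees $x_t$ and $v(x_t)$.

Except in Section 4, $\mathcal X=[0,1]^d$ and bit $j$ of $h(x)$ is $\mathbb 1[w_j\cdot x>0]$, for unknown $w_1,\dots,w_\ell$. As in the SimHash algorithm of Guo et al., the buyer knows $P,v,d,\ell$ and $T$. We assume $1\le\ell<d$ and $T\ge3$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Let $P_A$ denote $P$ conditioned on $A$. The total variation distance between two such laws is
$$\mathrm{TV}(P_A,P_{A'})=1-\frac{P(A\cap A')}{\max\{P(A),P(A')\}}.\tag{1}$$
Put $A_y=h^{-1}(y)$, $\pi_y=P(A_y)$ and $\mu_y=\mathbb E[v(x)\mid x\in A_y]$, with $\mu_y=0$ if $\pi_y=0$.

Let $\mathcal F_t$ contain the earlier rounds, $y_t$, $p_t$, $b_t$ and the buyer's coins so far. Given $\mathcal F_t$, the item $x_t$ has law $P_{A_{y_t}}$. We may therefore regard the purchases with label $y$ as successive entries of an i.i.d. list from $P_{A_y}$, independent of the label sequence.

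### 2.2 Regret and the optimal strategy

A buyer who knows $h$ should buy exactly when $\mu_{y_t}>p_t$. The expected regret against this strategy is
$$R_T=\mathbb E\sum_{t\le T}r_t,\qquad r_t=(\mu_{y_t}-p_t)^+-b_t(\mu_{y_t}-p_t)\in[0,1].$$
The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T$ over $P$, $v$, SimHash masks and sellers.

Let $S_t=\{s<t:b_s=1,\ y_s=y_t\}$, $N_t=|S_t|$ and $M_t=|\{s\le t:y_s=y_t\}|$. Summing label by label gives
$$\sum_{t:N_t\ge1}\frac{b_t}{N_t}\le n(1+\ln T),\qquad \sum_t M_t^{-1/2}\le2\sqrt{nT}.\tag{2}$$

## 3 Known Item Distribution

### 3.1 Algorithm

We first treat a finite class $\mathcal G$ of masks containing $h$. For $g\in\mathcal G$, let $f_{g,y}$ be the density of $P_{g^{-1}(y)}$ with respect to $P$. If $g^{-1}(y)$ is null, set $f_{g,y}\equiv1$.

**Algorithm 1.** The inputs are $\mathcal G$ and $\lambda\in(0,1]$. Set $B=2\ln(|\mathcal G|T)$ and $\Lambda=\ln(2nT^2)$. In round $t$:

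1. Give each $g$ a weight proportional to $\prod_{s<t:\,b_s=1}\sqrt{f_{g,y_s}(x_s)}$. Let $\hat f_t$ be the weighted average of the densities $f_{g,y_t}$, and let $\hat\mu_t=\int v\hat f_t\,dP$.
2. If $N_t=0$, set $U_t=1$. Otherwise set $\hat\pi_t=M_t/t$ and
$$W_t=\frac2{N_t}\Big(\Lambda+\sum_{s\in S_t}\big(1-\hat\pi_t\hat f_s(x_s)\big)^+\Big)+2\sqrt{\frac{2\Lambda}{M_t}},$$
$$U_t=\frac1{N_t}\sum_{s\in S_t}\hat\mu_s+\min\Big\{\frac B{N_t},W_t\Big\}.$$
3. Draw $\xi_t\sim\mathrm{Bernoulli}(\lambda)$. Buy if $p_t\le\hat\mu_t$, or if $\xi_t=1$ and $p_t\le U_t$.

The algorithm rests on two observations. First, for restrictions of one distribution, squared Hellinger distance controls total variation itself, so the estimation errors have a small sum. Second, once a label's probability is known, the error on that label can be measured from purchases with that label alone. The width $W_t$ makes this measurement using the observed label frequency.

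### 3.2 Regret analysis

Let $\delta_t$ be the total variation distance between the densities $\hat f_t$ and $f_{h,y_t}$. Then $|\hat\mu_t-\mu_{y_t}|\le\delta_t$.

**Lemma 3.1.** *With probability at least $1-1/T$, we have $\sum_tb_t\delta_t\le B$. Hence $\mathbb E\sum_tb_t\delta_t\le B+1$.*

*Proof.* If $f,f'$ are the densities of $P_A,P_{A'}$, then (1) gives
$$\int\sqrt{ff'}\,dP=\frac{P(A\cap A')}{\sqrt{P(A)P(A')}}\le\sqrt{1-\mathrm{TV}(P_A,P_{A'})}\le1-\tfrac12\mathrm{TV}(P_A,P_{A'}).$$
Define
$$Z_t=\sum_{g\in\mathcal G}\ \prod_{s\le t:\,b_s=1}\sqrt{f_{g,y_s}(x_s)/f_{h,y_s}(x_s)}.$$
Convexity of total variation yields $\mathbb E[Z_t\mid\mathcal F_t]\le Z_{t-1}(1-b_t\delta_t/2)$. Therefore $\mathbb E[Z_T\exp(\frac12\sum_tb_t\delta_t)]\le|\mathcal G|$. The term $g=h$ shows that $Z_T\ge1$, and Markov's inequality finishes the proof. ∎

Put $\zeta_t=(1-\pi_{y_t}\hat f_t(x_t))^+$. The second observation is the identity
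$$\mathbb E[\zeta_t\mid\mathcal F_t]=\int(f_{h,y_t}-\hat f_t)^+\,dP=\delta_t.\tag{3}$$

**Lemma 3.2.** *With probability at least $1-3/T$, every round with $N_t\ge1$ satisfies*
$$0\le U_t-\mu_{y_t}\le\min\Big\{\frac{2B}{N_t},\ \frac{2\Lambda+\sum_{s\in S_t}(\delta_s+2\zeta_s)}{N_t}+4\sqrt{\frac{2\Lambda}{M_t}}\Big\}.$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, identity (3) gives $\mathbb E[e^{\delta_s/2-\zeta_s}\mid\mathcal F_s]\le1$. Multiply over the purchases with a fixed label before a fixed time. By Markov's inequality and a union bound, except with probability $1/(2T)$,
$$\sum_{s\in S_t}\delta_s\le2\Lambda+2\sum_{s\in S_t}\zeta_s\quad\text{for all }t.\tag{4}$$

Next use Chernoff's bound, the inequality $\mathrm{kl}(p,p')\ge(p-p')^2/(2\max\{p,p'\})$, and another union bound. Except with probability $1/T$,
$$\frac{|\hat\pi_t-\pi_{y_t}|}{\max\{\hat\pi_t,\pi_{y_t}\}}\le\sqrt{\frac{2\Lambda}{M_t}}\quad\text{for all }t.$$
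The left side bounds $|(1-\hat\pi_tz)^+-(1-\pi_{y_t}z)^+|$ for every $z\ge0$. Together with (4), this gives
$$\frac1{N_t}\sum_{s\in S_t}\delta_s\le W_t\le\frac{2\Lambda+2\sum_{s\in S_t}\zeta_s}{N_t}+4\sqrt{\frac{2\Lambda}{M_t}}.$$
The leftmost expression bounds the distance from $N_t^{-1}\sum_{s\in S_t}\hat\mu_s$ to $\mu_{y_t}$. On the event of Lemma 3.1 it is also at most $B/N_t$. Both claimed inequalities follow. ∎

**Theorem 3.3.** *For every $P$ and $v$, Algorithm 1 with suitable inputs satisfies, against every SimHash mask and every seller,*
$$R_T\lesssim\min\Big\{\sqrt{DT\ln T},\ \ nD\ln^2T,\ \ (n+D)\ln^2T+\sqrt D\,(nT)^{1/4}\ln^{3/4}T\Big\}.$$

*Proof.* First suppose $h\in\mathcal G$. On the event of Lemma 3.2, a rejection causes regret only if $\hat\mu_t<p_t<\mu_{y_t}\le U_t$. Considering also the two ways in which a purchase can occur, we get
$$r_t\le\delta_t\mathbb 1[p_t\le U_t]+b_t\delta_t+\xi_tb_t\min\{1,U_t-\mu_{y_t}\}.$$
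The complementary event contributes at most $3$ to $R_T$.

The coin $\xi_t$ is independent of $(\delta_t,p_t,U_t)$, and $\xi_t\mathbb 1[p_t\le U_t]\le b_t$. So the first two terms have expected sum at most $2(B+1)/\lambda$.

The third term has expected sum at most $\lambda T$. Alternatively, the rounds with $N_t=0$ contribute at most $n$, and we apply Lemma 3.2 and (2) to the others. The first bound of the lemma gives $O(nB\ln T)$. The second gives at most
$$(1+\ln T)\Big(2n\Lambda+\mathbb E\sum_sb_s(\delta_s+2\zeta_s)\Big)+8\lambda\sqrt{2\Lambda nT},$$
and the expectation here is at most $3(B+1)$ by (3). Hence
$$R_T\lesssim\frac B\lambda+\min\big\{\lambda T,\ nB\ln T,\ (n\Lambda+B)\ln T+\lambda\sqrt{\Lambda nT}\big\}.\tag{5}$$

We now pass to SimHash. We may assume $D\le T$, since otherwise the theorem is trivial. A class of sets of VC dimension $d$ has an $\eta$-cover in $L_1(P)$ of size at most $e(d+1)(2e/\eta)^d$ (Haussler, 1995). Apply this to each bit with $\eta=1/(\ell T^2)$. We obtain a class $\mathcal G$ with $B\lesssim D\ln T$ such that every SimHash mask $h$ has some $g\in\mathcal G$ with $P(g\ne h)\le T^{-2}$. If all weights ever vanish, the algorithm acts arbitrarily.

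Run the same buyer and seller strategies under $h$ and under $g$, with the same items and coins. The runs coincide with probability at least $1-1/T$. Consider the quantity
$$\sum_t(v(x_t)-p_t)\big(\mathbb 1[\mu_{y_t}>p_t]-b_t\big)\in[-T,T],$$
with the means $\mu_y$ computed from $h$. Under $h$, its expectation is the regret. Under $g$, its expectation is at most the regret, because its comparator is no better than the optimal one. Thus (5) holds for $h$ after adding $2$.

Finally, take $\lambda$ to be $\sqrt{B/T}$, $1$ or $\sqrt B/(\Lambda nT)^{1/4}$, truncated at $1$. For the last bound we may assume $n\le T$, so that $\Lambda\lesssim\ln T$. ∎

### 3.3 Computational complexity

Algorithm 1 enumerates $T^{O(D)}$ masks. We now avoid this when $P$ has a log-concave density. Guo et al. obtain efficiency under a related condition, that the product of $v$ and the density is log-concave and well-rounded. We place no shape condition on $v$.

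Fix the current label $y$. For $S\subseteq[\ell]$, let $K(S)$ be the set of items whose labels agree with $y$ on $S$. For $j\in S$, let $K_j(S)=K(S\setminus\{j\})\setminus K(S)$. Membership in these regions can be read from labels.

**Algorithm 2.** Set $L=\lceil C_1d\ln T\rceil$ and $\kappa=C_2\ell^2L\ln T$, for large absolute constants $C_1,C_2$. In round $t$, buy if $N_t\le\kappa$. Otherwise:

1. Start from $S=[\ell]$. While some $K_j(S)$ contains fewer than $L$ of $x_1,\dots,x_t$, delete $j$ from $S$.
2. Let $c$ and $c_j$ be the averages of the first $L$ items in $K(S)$ and $K_j(S)$.
3. For each $j\in S$, find a linear form $\hat a_j$ minimizing $\hat a_j(c)$ subject to
$$\hat a_j(c)-\hat a_j(c_j)=1,\qquad\hat a_j(c)\ge0,\qquad\hat a_j(x_s)\ge0\quad(s\in S_t).$$
4. Draw $T^4$ samples from $P$. Let $\hat\mu$ be the average value of those in $\hat K=\bigcap_{j\in S}\{\hat a_j\ge0\}$. Buy if $p_t\le\hat\mu+\kappa/N_t$, or if any step fails.

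The items needed in step 2 are available because the first $L$ items of every label are bought.

The constraints ensure that $\hat K$ contains most of the true cell. The next lemma, proved in Appendix A, shows that the objective keeps $\hat K$ from being much larger. Call a point *central* for $A$ if every closed halfspace containing it has $P_A$-measure at least $1/4$.

**Lemma 3.4.** *Let $P$ have a log-concave density. Let $a_j,\hat a_j$, for $j\in S$, be nonzero linear forms, where $|S|\le\ell$. Put $K=\bigcap_j\{a_j\ge0\}$ and $\hat K=\bigcap_j\{\hat a_j\ge0\}$, and obtain $K_j$ from $K$ by reversing inequality $j$. Suppose that:*

- *$K$ and every $K_j$ have positive mass, with central points $c$ and $c_j$;*
- *$\hat a_j\le a_j$ at both $c$ and $c_j$;*
- *$P(K\setminus\hat K)\le\epsilon P(K)$, where $0<\epsilon\le1$.*

*If $\gamma=\ell\epsilon\ln(e\ell/\epsilon)$ is below a suitable absolute constant, then $P(\hat K)\le(1+O(\gamma))P(K)$.*

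**Theorem 3.5.** *If $P$ has a log-concave density, Algorithm 2 has regret $O(nD\ell\ln^3T)$. Each round uses at most $\ell$ linear programs of polynomial size, and polynomially many arithmetic operations, samples from $P$ and evaluations of $v$.*

*Proof.* Consider the at most $3^\ell$ regions $A$ of positive mass defined by prescribing some label bits. Each is convex. Since $\ell<d$, for large $C_1$ the following hold simultaneously with probability $1-O(1/T)$.

- (a) The average of the first $L$ items in each $A$ is central for $A$ (Lemma A.1).
- (b) For each $A$ and $t\le T$, the number of $x_1,\dots,x_t$ in $A$ lies between $tP(A)/2-L/2$ and $2tP(A)+L/2$ (Chernoff's bound).
- (c) For each $y$ and $N\le T$, every halfspace containing the first $N$ purchases with label $y$ has $P_{A_y}$-measure at least $1-L/N$.

Part (c) is the realizable VC bound: with probability $1-\delta$, every consistent halfspace has error $O((d\ln(2N)+\ln(1/\delta))/N)$ (Blumer et al., 1989).

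Fix a round with label $y$ and $N_t>\kappa$, and write $K=K(S)$. By (b), $t\pi_y\ge N_t/4$, and each deletion in step 1 adds mass at most $3L/t\le12L\pi_y/N_t$. Together with (c), this gives
$$P\big(K\setminus(A_y\cap\hat K)\big)\le\epsilon\pi_y,\qquad\epsilon=13\ell L/N_t.$$

For $j\in S$, let $a_j$ be $\pm w_j\cdot x$, with the sign that makes it nonnegative on $A_y$. Centrality implies $a_j(c)>0>a_j(c_j)$, so after rescaling, $a_j$ is feasible in step 3. Optimality and the equality constraint give $\hat a_j\le a_j$ at $c$ and $c_j$.

Lemma 3.4 now applies, with $\gamma\le13\ell^2L\ln T/N_t\le13/C_2$. By (1), for large $C_2$,
$$\mathrm{TV}(P_{A_y},P_{\hat K})\le\epsilon+O(\gamma)\le\frac{\kappa}{2N_t}.$$
Also $P(\hat K)\ge\pi_y/2\ge1/T$. By the Chernoff and Hoeffding bounds, the sampling error in step 4 is at most $1/T$ in all rounds, except with probability $O(1/T)$.

Thus $|\hat\mu-\mu_y|\le\kappa/N_t$. Every round therefore has $r_t\le b_t\min\{1,2\kappa/N_t\}$, and (2) gives $R_T\lesssim n\kappa\ln T$. ∎

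## 4 General Masking Functions

The term $\sqrt{nT}$ requires no knowledge of $P$. We use UCBID (Weed et al., 2016) with a smaller bonus, in the spirit of Audibert and Bubeck (2009).

**Algorithm 3.** Buy if $N_t=0$ or $p_t\le N_t^{-1}\sum_{s\in S_t}v(x_s)+M_t^{1/4}N_t^{-3/4}$.

**Theorem 4.1.** *For any distribution, any mask with $n$ labels and any seller, Algorithm 3 has regret $O(\sqrt{nT})$.*

*Proof.* Condition on the labels, and fix a label $y$ that appears $T_y\ge1$ times. Let $\Sigma_N$ be the sum of $\mu_y-v(x)$ over the first $N$ entries of its list. Purchases with this label cause regret at most
$$1+\sum_{1\le N<T_y}\big(|\Sigma_N|/N+T_y^{1/4}N^{-3/4}\big),$$
whose expectation is $O(\sqrt{T_y})$.

A rejection at the $M$-th appearance costs at most $\max_{N\le M}(\Sigma_N-(MN)^{1/4})^+/N$. Restrict the maximum to $N\in[2^i,2^{i+1})$, and put $u=\sqrt{M/2^i}$. By Hoeffding's maximal inequality, its expectation is at most
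$$2^{-i}\int_{(M2^i)^{1/4}}^\infty e^{-z^2/2^i}\,dz\le\frac{\sqrt u\,e^{-u}}{2\sqrt M}.$$
Summing over $i$ gives $O(M^{-1/2})$, and summing over $M$ gives $O(\sqrt{T_y})$. Finally, $\sum_y\sqrt{T_y}\le\sqrt{nT}$. ∎

## 5 Lower Bounds

### 5.1 Hard instances

Fix any buyer. Fix also $1\le k\le\ell$ and an even $\omega\ge2$ with $k+2\omega+2\le d$. We use the first $k$ bits of the mask and keep the others constant. The following lemma uses the neighborliness of the moment curve (Gale, 1963).

**Lemma 5.1.** *Take finitely many items, each with a base label in $\{0,1\}^k$ and a type in $[k]$. To flip an item of type $j$ is to change bit $j$ of its label. The items can be placed at distinct points of $[0,1]^d$ so that flipping any set with at most $\omega$ items of each type yields a SimHash mask.*

*Proof.* Give the items distinct numbers $z\in[0,1]$. For an item of type $j$, write its base label as $\sigma\in\{\pm1\}^k$. Define $u\in[-1,1]^{k+2\omega+1}$ by
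$$u=\big((\sigma_i\mathbb 1[i\ne j])_{i\le k},\ \sigma_j(1,z,\dots,z^{2\omega})\big).$$
Let $F_i$ be the set of numbers given to the flipped items of type $i$, and put
$$\theta_i(z)=\tfrac12\Big(\prod_{z'\in F_i}(z-z')^2-\eta\Big).$$
For small $\eta>0$, this polynomial is negative on $F_i$, positive at the other items, and at most $1/2$ in absolute value on $[0,1]$.

Consider the linear form given by $u_i$ plus the inner product of the last $2\omega+1$ coordinates of $u$ with the coefficients of $\theta_i$. It equals $\sigma_i\theta_i(z)$ on items of type $i$, and $\sigma_i\pm\theta_i(z)$ on the others. Its sign is therefore the required bit $i$.

Place the item at $((\mathbf 1+u)/2,1,0,\dots,0)$. Linear forms in $u$ remain linear in these coordinates, and the constant coordinate supplies the unused bits. ∎

Let $Q$ be the largest power of two not exceeding $k\omega$. Create $Q$ *slots*, in pairs of equal type, with at most $\omega$ slots of each type. Each slot permits one flip of its type.

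Let $s\le m\le2^{k-1}$ be powers of two. Choose $m$ labels of even parity, called *sites*, and split them into $s$ equal groups. Different groups will receive disjoint slots.

Every item will belong to a site $y$. It is *home* if its label is $y$. Otherwise it is *away*, and its label has odd parity. Odd labels always have price $1$. *Planting* a site means flipping a specified, possibly random, set of its items using its group's slots. Let $R^y$ be the expected regret in rounds whose item belongs to $y$.

**Lemma 5.2.** *Suppose the following holds for every site $y$ and every mask with at most one planted site per group and none in the group of $y$: either $R^y\ge\alpha$, or planting $y$ gives $R^y\ge\beta$ on average. Then some mask has $R_T\ge\frac12\min\{m\alpha,s\beta\}$.*

*Proof.* Independently in each group, plant nothing with probability $1/2$, and otherwise plant a uniformly random site. Conditional on the other groups, each site contributes at least $\frac12\min\{\alpha,s\beta/m\}$. Sum over the sites. ∎

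In both constructions below, each site's label has probability at least $1/(4m)$. By Chebyshev's inequality, in any fixed $\tau\ge128m$ rounds,
$$\Pr[\text{the label appears at least }\tau/(8m)\text{ times}]\ge7/8.\tag{6}$$

The first construction exchanges items without changing any label frequency.

**Proposition 5.3.** *If $T\ge128$, then $R_T^*\gtrsim\min\{2^k,\sqrt{QT},T\}$.*

*Proof.* Let $m$ be the largest power of two not exceeding $\min\{2^{k-1},\sqrt{QT},T/128\}$, and let $s=\min\{m,Q/2\}$. Give each group a pair of slots, of type $j$ say.

A site $y$ in that group has two items of type $j$, each of mass $1/(2m)$. One has value $0$ and base label $y$. The other has value $1/2$, and its base label is $y$ with bit $j$ changed. Planting flips both. Sites have price $1/4$.

The planted and unplanted runs can be coupled to look identical until the buyer first purchases an item of $y$. If this happens with probability at least $1/2$, the unplanted run has $R^y\ge1/8$. Otherwise, by (6), the planted run has $R^y\ge\frac38\cdot\frac T{8m}\cdot\frac14$. Lemma 5.2 gives regret $\gtrsim\min\{m,sT/m\}\gtrsim m$. ∎

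The second construction removes a few worthless items from a site. Let $s\le\min\{m,Q\}$, and give each group $q=Q/s$ slots. Fix an integer $J\ge2$ and scales $\Delta_1,\dots,\Delta_I>0$ with $J\sum_i\Delta_i\le1/2$. Measuring mass in units of $1/(2m)$, each site $y$ has the following items.

- For each slot of its group and each $i$, it has a block of $J$ items of the slot's type. Each has base label $y$, value $0$ and mass $\Delta_i/q$.
- It has two more items with base label $y$. One has value $1$ and mass $1/2$. The other has value $0$ and mass $1/2-J\sum_i\Delta_i$.
- For each slot of its group, of type $j$ say, it has an item of value $0$ and mass $1/q$ whose base label is $y$ with bit $j$ changed.

Planting at scale $\Delta=\Delta_i$ flips an independent, uniformly random item in each of the $q$ blocks with index $i$. This raises $\mu_y$ from $1/2$ to at least $1/2+\Delta/2$. At price $1/2+\Delta/4$, a wrong decision costs at least $\Delta/4$ in either case. Buying an away item costs $1$.

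**Lemma 5.4.** *Fix a price sequence and the flips at all sites other than $y$. Suppose*
$$\tau\le\frac m{20\Delta^2},\qquad 0\le N\le\frac q{2\Delta}\ln\Big(1+\frac J{20q}\Big).$$
*Let $E$ be the event that, in the first $\tau$ rounds, the buyer purchases at most $N$ home items and at most $1/(8\Delta)$ away items of $y$. Planting $y$ at scale $\Delta$ changes $\Pr[E]$ by at most $3/8$.*

### 5.2 Minimax regret

A single scale gives the fourth-root term, and a sequence of scales gives the two logarithms. Appendix B proves Lemma 5.4 and the following two theorems.

**Theorem 5.5.** *For all $1\le\ell<d$ and $T\ge3$,*
$$\frac{\Psi(n,D,T)}{\ln T}\lesssim R_T^*\lesssim\Psi(n,D,T)\ln^2T.$$
*If $d\ge2\ell$, then $R_T^*\gtrsim\Psi(n,D,T)$. The lower bounds hold even when each label has a fixed price.*

Taking $d$ large shows that Theorem 4.1 is optimal up to a constant for $2\le n\le T$.

**Theorem 5.6.** *If $d\ge\max\{2\ell,12\}$ and $T\ge(8nD)^{12}$, then $R_T^*\asymp2^\ell d\ell\ln^2T$.*

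## 6 Conclusion

Knowing the item distribution reduces the long-run regret for SimHash masks from $\sqrt T$ to $\log^2T$. In the worst case this comes with an unavoidable factor $2^\ell$, and $\Psi$ describes the transition between the two rates.

Several questions remain. Can the minimax rate be attained in polynomial time for general distributions? Can the factor $2^\ell$ be removed for log-concave densities? What is the minimax rate when $\ell\ge d$?

## A Proofs for Section 3

We use three published facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- **(F2)** Let $Z$ have a log-concave density on $\mathbb R$ and standard deviation $\sigma$. Its density is at most $1/\sigma$, $\Pr[Z\ge\mathbb EZ]\ge1/e$, and $\Pr[|Z-\mathbb EZ|>u\sigma]\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** If $X$ has a log-concave density $f$ on $\mathbb R^k$, then $\mathbb E\ln(\sup f/f(X))\le k$ (Bobkov and Madiman, 2011, Proposition I.2).

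**Lemma A.1.** *If $P_A$ has a log-concave density on $\mathbb R^d$, the average of $L$ independent samples from it is central for $A$, except with probability $2\cdot5^de^{-\Omega(L)}$.*

*Proof.* After an affine map, $P_A$ has mean zero and identity covariance. By (F1) and (F2), its one-dimensional marginals are uniformly subexponential. Apply Bernstein's inequality on a $1/2$-net of the sphere of size at most $5^d$. With the stated probability, the average has norm at most $0.1$. By (F2), any halfspace containing such a point has mass at least $1/e-0.1>1/4$. ∎

**Proof of Lemma 3.4.** The case $S=\emptyset$ is trivial. Otherwise, project onto the span of the coefficient vectors of the forms $a_j,\hat a_j$. This preserves the hypotheses, so we may assume that $P$ has a log-concave density $f$ on $\mathbb R^k$ with $k\le2\ell$.

Let $F_j=K\cap\{a_j=0\}$. These facets lie in distinct hyperplanes, since $K$ and all the $K_j$ have positive mass. Let $\nu_j$ be the measure with density $f$ with respect to surface measure on $F_j$, taken to be counting measure if $k=1$.

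*Step 1: $\nu_j(\hat a_j\le0)\ge\nu_j(F_j)/50$.*

Let $\phi(z)$ be the integral of $f$ over the section $\{a_j=z\}$ of the convex set $K\cup K_j$. Let $\psi(z)$ be the same integral restricted to $\{\hat a_j\le a_j\}$. Both functions are log-concave by (F1). Since $\phi$ has mass on both sides of $0$, it is positive and continuous at $0$.

The set $\{\hat a_j\le a_j\}$ contains $c$ and $c_j$. By centrality, $\int\psi\ge\frac14\int\phi$ on each of the half-lines $z>0$ and $z<0$.

Fix one half-line, and let $V$ be the integral of $\phi$ over it. By (F2), the density $\phi/V$ on this half-line has standard deviation at most $V/\phi(0)$. By Chebyshev's inequality, an interval of length at most $6V/\phi(0)$ carries all but $V/9$ of its $\phi$-mass. Since $\psi\le\phi$, this interval has $\psi$-mass at least $5V/36$. Hence $\psi\ge\phi(0)/50$ somewhere on the half-line.

This holds on both sides of $0$, so log-concavity gives $\psi(0)\ge\phi(0)/50$, which is the claim.

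*Step 2: for every $\eta>0$,*
$$\int\min\{\hat a_j^+,\eta\}\,d\nu_j\lesssim\int\min\{\hat a_j^-,\eta\}\,d\nu_j.\tag{7}$$

Let $Z$ be the value of $\hat a_j$ under $\nu_j$ normalized to a probability measure. If $Z$ is constant, Step 1 shows that the left side vanishes. Otherwise $Z$ has a log-concave density, with standard deviation $\sigma$ say.

Step 1 and Chebyshev's inequality give $\mathbb EZ\le\sqrt{50}\,\sigma$, so $\mathbb E\min\{Z^+,\eta\}\le\min\{9\sigma,\eta\}$. Step 1 and the density bound in (F2) give $\Pr[Z\le-\sigma/100]\ge1/100$. These two estimates prove (7).

*Step 3: $\hat K$ has little mass just outside $K$.*

Centrality gives $a_j(c)>0$. It also gives $\hat a_j(c)>0$, because $\epsilon<1/4$. Move the origin to $c$, and rescale the now affine forms so that $a_j(0)=\hat a_j(0)=1$. Inequality (7) is unaffected.

The convex set $\{f>f(0)\}$ omits the origin, so centrality gives $P_K(f\le f(0))\ge1/4$. Applying (F3) to $P_K$ yields $f(0)\ge e^{-4k}\sup_Kf$. For $u\in F_j$, log-concavity along the ray through $u$ then gives
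$$f(\rho u)\ge e^{-4k(1-\rho)}f(u)\quad(0\le\rho\le1),\qquad f(\rho u)\le e^{4k(\rho-1)}f(u)\quad(\rho\ge1).$$

Take $\eta=1/(2k)$, and note that $\hat a_j(\rho u)=1-\rho+\rho\hat a_j(u)$.

- On $[1,1+\eta]$ we have $\rho^{k-1}f(\rho u)\lesssim f(u)$. The values of $\rho$ there with $\rho u\in\hat K$ have total length at most $\min\{2\hat a_j(u)^+,\eta\}$.
- On $[1-\eta,1]$ we have $\rho^{k-1}f(\rho u)\gtrsim f(u)$. The values of $\rho$ there with $\rho u\notin\hat K$ have total length at least $\min\{\hat a_j(u)^-/2,\eta\}$.

The cones over the facets overlap only in null sets, and they cover the complement of $K$. On cone $j$, the volume element is $H_j\rho^{k-1}\,d\rho\,du$, where $H_j$ is the distance from the origin to $\{a_j=0\}$. Put $\Phi(\rho)=P(\hat K\cap\rho K)$. Integrating the two estimates and using (7) gives
$$\Phi(1+\eta)-\Phi(1)\lesssim P(K\setminus\hat K)\le\epsilon P(K).$$

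*Step 4: the remaining mass is also small.*

The function $\Phi$ is continuous and nondecreasing, and it is log-concave by (F1). Also $(1-\epsilon)P(K)\le\Phi(1)\le P(K)$. Step 3 therefore implies
$$\Phi(\rho)\le e^{O(\ell\epsilon\rho)}P(K)\qquad(\rho\ge1).\tag{8}$$

Fix any $\rho\ge1$ with $\Phi(\rho)\le2P(K)$, and let $\nu=P_{\hat K\cap\rho K}$. Centrality gives $\nu(0\le a_j\le1)\ge(1/4-\epsilon)/2\ge1/10$. By (F2), $a_j$ has standard deviation at most $10$ under $\nu$. By Chebyshev's inequality, its mean is bounded by an absolute constant.

The tail bound in (F2) now gives $\nu(a_j<1-\rho_0)\le\epsilon/\ell$ for some $\rho_0=O(\ln(e\ell/\epsilon))$ with $\rho_0\ge1$. By a union bound and (8),
$$\Phi(\rho)\le\Phi(\rho_0)+2\epsilon P(K)\le(1+O(\gamma))P(K).$$
For small $\gamma$ this is at most $\frac32P(K)$. By continuity, $\Phi$ never reaches $2P(K)$, so the bound holds for all $\rho\ge1$. Letting $\rho\to\infty$ proves the lemma. ∎

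## B Proofs for Section 5

**Proof of Lemma 5.4.** Call the pair consisting of an item's site and its label the item's *tag*. Generate a run by first drawing the tags, and then drawing each purchased item conditional on its tag. Planting changes three ingredients, which are independent of one another. We use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the fact that $\frac12\sqrt{e^{1/20}-1}<\frac18$.

*Tags.* The tags of $y$ have total probability $1/m$. Planting multiplies each of their probabilities by $1\pm\Delta$, whichever items are flipped. The first $\tau$ tags therefore have $1+\chi^2=(1+\Delta^2/m)^\tau\le e^{1/20}$. They can be coupled to agree except with probability $1/8$.

*Home purchases.* We use the second-moment method for mixtures (Ingster and Suslina, 2003). Given the flipped set $F$, a home item has density $\mathbb 1_{F^c}/(1-\Delta)$ relative to its unplanted law. Two independent choices of $F$ share $Z\sim\mathrm{Binomial}(q,1/J)$ items. Since $\Delta\le1/4$, the inner product of their densities is
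$$\frac{1-2\Delta+\Delta Z/q}{(1-\Delta)^2}\le1+\frac{2\Delta Z}q.$$
The first $\lfloor N\rfloor$ entries of the home list therefore have
$$1+\chi^2\le\mathbb Ee^{2N\Delta Z/q}=\Big(1+\frac{e^{2N\Delta/q}-1}J\Big)^q\le e^{1/20}.$$
They too can be coupled to agree except with probability $1/8$.

*Away purchases.* After planting, an away purchase is a draw from the unplanted law that an independent coin replaces by a flipped item with probability $\Delta/(1+\Delta)$. The probability of any replacement among the first $\lfloor1/(8\Delta)\rfloor$ away purchases is at most $1/8$.

If none of these three failures occurs, the runs agree up to and including the first decision that violates $E$. Thus $E$ holds in both runs or in neither. ∎

**Proof of Theorem 5.5.** *Upper bound.* Combine $R_T\le T$ with Theorems 3.3 and 4.1. Only the additive $D$ in Theorem 3.3 needs comment. If $D\le\sqrt{nT}$, it is at most $\sqrt D(nT)^{1/4}$. Otherwise $\sqrt{nT}\le\sqrt D(nT)^{1/4}$, and Theorem 4.1 supplies that term.

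*Small cases.* If $d<12$ or $T<128$, then $\Psi=O(1)$. Take the equally likely items $\mathbf e_1,\mathbf e_2$, with values $0$ and $1$ and price $1/2$. Let $w_1=\pm(\mathbf e_1-\mathbf e_2)$ with a random sign, and keep the other bits constant. The first round has expected regret $1/4$. From now on assume $d\ge12$ and $T\ge128$.

*A bound for every admissible $k,\omega$.* We show that
$$R_T^*\gtrsim\Psi(2^k,k\omega,T).\tag{9}$$
Let $m=2^{k-1}$. If $T<128m$, Proposition 5.3 already gives (9). Otherwise put $G=\sqrt{T/m}$, and use the second construction with one scale:
$$J=\lceil\sqrt5\,G\rceil,\qquad\Delta=\frac1{2J},\qquad N=\min\Big\{qJ\ln\Big(1+\frac J{20q}\Big),\frac{G^2}{16}\Big\}.$$
Sites have price $1/2+\Delta/4$. Lemma 5.4 applies with $\tau=T$, and $N\gtrsim G\min\{q,G\}$.

If $\Pr[E]<3/4$ without planting, then
$$R^y\ge\tfrac14\min\{N\Delta/4,\ 1/(8\Delta)\}\gtrsim\min\{q,G\}.$$
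Otherwise $\Pr[E]\ge3/8$ after planting. By (6), with probability at least $1/4$ the buyer then rejects label $y$ at least $G^2/8-N\ge G^2/16$ times, so $R^y\gtrsim G$. Lemma 5.2 gives
$$R_T^*\gtrsim\min\{mQ/s,\ sG\}$$
for every power of two $s\le\min\{m,Q\}$.

Let $s_0=\sqrt{mQ/G}$. There are four cases.

- If $s_0<1$, taking $s=1$ gives $mQ$.
- If $s_0>m$ and $m\le Q$, taking $s=m$ gives $\sqrt{mT}$.
- If $1\le s_0\le\min\{m,Q\}$, rounding $s_0$ down to a power of two gives order $\sqrt{mQG}=\sqrt Q(mT)^{1/4}$.
- If $s_0>Q$, then $m>QG$, so $\sqrt Q(mT)^{1/4}<m$.

The first two cases give (9) directly. In the last two, combining with Proposition 5.3 gives
$$R_T^*\gtrsim\min\{m+\sqrt Q(mT)^{1/4},\ \sqrt{QT},\ T\},$$
which again implies (9).

*Choosing $k$ and $\omega$.* Dividing either of the first two arguments of $\Psi$ by $u\ge1$ decreases it by a factor of at most $u$. Let $\omega_0$ be the largest even integer not exceeding $d/4-1$, so that $\omega_0\asymp d$.

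- If $d\ge2\ell$, take $(k,\omega)=(\ell,\omega_0)$. Then (9) gives $R_T^*\gtrsim\Psi(n,D,T)$.
- If $d<2\ell$ and $\ell\ge2\log_2T$, take $(\lfloor d/2\rfloor,\omega_0)$. Then $2^k\ge T$ and $k\omega\asymp D$, so both values of $\Psi$ have order $\min\{T,\sqrt{DT}\}$.
- Otherwise take $(\ell-5,2)$. Then $2^k=n/32$ and $k\omega\gtrsim D/\ln T$, so we lose a factor of at most $O(\ln T)$. ∎

**Proof of Theorem 5.6.** The upper bound is in Theorem 3.3. For the lower bound, use the second construction with $k=\ell$, $\omega=\omega_0$, $m=n/2$ and $s=1$. Then $q=Q\asymp D$ and $mq\le nD/4$.

Let $J=2^I$ be the largest power of two with $J^6\le T$. Then $I\asymp\ln T$, and the assumption on $T$ gives $J\ge(20mq)^2$. For $1\le i\le I$, set
$$\Delta_i=2^{-i}J^{-3},\qquad N_i=\frac q{2\Delta_i}\ln\Big(1+\frac J{20q}\Big).$$
These satisfy $J^{-4}\le\Delta_i\le J^{-3}$, $\Delta_iN_i\asymp qI$ and $N_i\le J^5/16$.

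The seller runs $I$ phases of $mJ^5$ rounds each, which fit in the horizon because $Im\le J$. In phase $i$, all sites have price $1/2+\Delta_i/4$. Later rounds contribute nonnegative regret.

Let $E_{y,i}$ be the event of Lemma 5.4 with parameters $\Delta_i$, $N_i$ and $\tau=imJ^5$. The lemma applies because $iJ^5\le4^iJ^6/20$.

*Case 1: under the base mask, $\Pr[E_{y,i}]<3/4$ for all $y$ and $i$.* Fix $y$. Let $X_i$ count its home purchases through phase $i$, with $X_0=0$, and let $Y$ count all its away purchases. Summation by parts gives
$$R^y\ge\mathbb E\Big[\sum_{i=1}^I\frac{\Delta_i}4(X_i-X_{i-1})+Y\Big]\ge\sum_{i=1}^I\mathbb E\Big[\frac{\Delta_iX_i}8+\frac YI\Big].$$
Each summand on the right is at least $\frac1{32}\min\{\Delta_iN_i,\ 1/(I\Delta_i)\}\gtrsim qI$. Summing over the sites gives $R_T\gtrsim mqI^2$.

*Case 2: under the base mask, $\Pr[E_{y,i}]\ge3/4$ for some $y$ and $i$.* Plant $y$ at scale $\Delta_i$. By Lemma 5.4 and (6), with probability at least $1/4$ the buyer rejects label $y$ at least $J^5/8-N_i\ge J^5/16$ times in phase $i$. Some realization of the flips therefore has regret at least $\Delta_iJ^5/256\ge J/256$. Since $mq\le\sqrt J$ and $I^2\lesssim\sqrt J$, this is again $\gtrsim mqI^2$.

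In both cases the regret is $\gtrsim nD\ln^2T$. ∎
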